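# Polynomial-Time Learning of Markov Decision Processes from Tests and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angluin's $L^*$ learns finite automata in polynomial time from experiments and counterexamples. Its sampling-based adaptation to Markov decision processes (MDPs) needs only reset and step operations, but is known to converge only in the limit. We give a polynomial-time counterpart of Angluin's theorem under the same access to the system. A counterexample is a test, given as a black box, that the system and the hypothesis pass with noticeably different probabilities. Every labelled MDP with $n$ states, deterministic or not, can be learned from fewer than $10n$ such counterexamples. The learned model is accurate in total variation, up to a given horizon, under every scheduler. Nothing is assumed about transition probabilities or the separation of states. For a deterministic system we also obtain a deterministic MDP with at most $n$ states. Some intermediate hypotheses are not deterministic MDPs, and this is unavoidable: if learning parities with noise is hard, no polynomial-time learner can work with deterministic hypotheses alone.

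## 1 Introduction

Active automata learning builds a model of a black-box system by experimenting with it. Its foundation is Angluin's theorem [2]: an automaton with $n$ states can be learned in polynomial time, provided that a teacher refutes each wrong hypothesis, and at most $n$ hypotheses are needed.

Tappler, Aichernig, Bacci, Eichlseder and Larsen [1] carried this method over to deterministic MDPs. Their sampling-based algorithm resets the system under learning (SUL), sends inputs and reads random outputs. They study its convergence in the limit. They leave open whether MDPs are learnable in the probably approximately correct (PAC) sense, in a distance suitable for verification.

Two obstacles stand in the way. First, a learner cannot replay a trace, because the outputs are random and a given trace is typically exponentially unlikely. So it cannot fill the rows of an observation table. Second, states may be arbitrarily similar, and small errors in comparing them can grow exponentially along a run. Earlier polynomial bounds avoid these obstacles by assuming well-separated states [5,6,7] or an oracle that continues from any chosen history [9,10].

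We overcome both. Our teacher refutes a hypothesis by presenting a *test* whose pass probability the hypothesis gets wrong. An example is a scheduler together with a bounded temporal property. The learner may execute the test but cannot inspect it. We prove three results.

1. **All finite MDPs are learnable in polynomial time** (Theorem 1). This includes non-deterministic labelled MDPs, that is, arbitrary partially observable MDPs. Fewer than $10n$ equivalence queries suffice, whatever the horizon, accuracy and alphabets. The model is an efficient simulator.
2. **Deterministic MDPs are learnable as deterministic MDPs** (Theorem 2). The output has no more states than the SUL and can be passed to a model checker. It approximates every property within the horizon under every scheduler.
3. **Deterministic hypotheses alone do not suffice** (Theorem 3), if learning parities with noise is hard. This applies to every learner that, like the one in [1], only proposes deterministic MDPs.

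The main idea is to index the observation table by randomised experiments instead of traces. The hypothesis solves a linear program along the current trace. When it is refuted, the solutions of these programs yield a new column, or their infeasibility certificates yield a new row.

Section 2 fixes the model. Sections 3, 4 and 5 prove the three theorems. Section 6 discusses related work, and Section 7 concludes.

## 2 Preliminaries

**Notation & Auxiliary Definitions.** Let $I$ and $O$ be finite non-empty sets of inputs and outputs, and let $\Sigma=I\times O$. A *trace* is a word $x=\sigma_1\cdots\sigma_t$ with $\sigma_k=(a_k,o_k)\in\Sigma$. We write $x_{\le k}$, $x_{<k}$ and $x_{>k}$ for its parts, and $xao$ for its extension by $(a,o)$. The empty trace is $\lambda$, and $\Sigma_\lambda=\Sigma\cup\{\lambda\}$. The norm $\|\cdot\|$ is the maximum norm. For a real $z$, let $z^\pm=\max(\pm z,0)$.

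**Markov Decision Processes.** A labelled MDP $\mathcal M=\langle Q,I,O,q_0,\tau,L\rangle$ has a finite state set $Q$, an initial state $q_0$, transitions $\tau:Q\times I\to\mathit{Dist}(Q)$ and labels $L:Q\to O$. On each input it moves to a random successor and outputs that successor's label. It is *deterministic* if distinct successors of the same state and input have distinct labels.

We omit the constant initial output from traces. For $\sigma=(a,o)$, let $P_\sigma(q,q')=\tau(q,a)(q')$ if $L(q')=o$, and $0$ otherwise. Put $P_x=P_{\sigma_1}\cdots P_{\sigma_t}$ and $P_\lambda=\mathrm{Id}$. Let $\mu$ be the unit row vector of $q_0$, and $\mathbf 1$ the all-ones column.

A *system* $B$ assigns an output distribution $B(\cdot\mid x,a)$ to each trace $x$ and input $a$. We put $B(x)=\prod_k B(o_k\mid x_{<k},a_k)$ and write $B_x$ for the system continued after $x$. A *simulator* is a polynomial-time program computing these distributions. The semantics of $\mathcal M$ is the system with $M(x)=\mu P_x\mathbf 1$. Its distributions after traces of probability zero are arbitrary.

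**Tests.** A *test* $T$ of length $h$ is an interactive randomised procedure that makes $h+1$ moves. The first $h$ moves are inputs, each of which may be answered by any output. The last move is a verdict in $\{0,1\}$. Tests may have unbounded memory, and shorter tests are padded.

Let $\pi(x)$ be the probability that $T$ issues the inputs of $x$ when answered with the outputs of $x$. Let $\pi(x,b)$ be the probability that, in addition, its next move is $b$. Then $\sum_b\pi(x,b)=\pi(x)$ and $\pi(xao)=\pi(x,a)$. Define
$$T[B]=\sum_{|x|=h}\pi(x,1)B(x),\qquad d_h(A,B)=\max_T\,\bigl|T[A]-T[B]\bigr|.$$

Thus $d_h$ is the total variation distance between traces of length $h$, maximised over all trace-based schedulers. If $d_h(A,B)\le\varepsilon$, the probabilities of every property of the first $h$ steps differ by at most $\varepsilon$. So do their maxima and minima over schedulers. A horizon is necessary, since any two different coins have distance $1$ on infinite traces; see [18].

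**Lemma 1.** *For all systems $A,B$, every scheduler $\pi$ and all $t,l$,*
$$\sum_{|x|=t}\pi(x)A(x)\,d_l(A_x,B_x)\le 2\,d_{t+l}(A,B).$$

*Proof.* Choose tests $e_x$ with $e_x[A_x]-e_x[B_x]=d_l(A_x,B_x)$. The left side equals
$$\sum_x\pi(x)\bigl(A(x)e_x[A_x]-B(x)e_x[B_x]\bigr)+\sum_x\pi(x)\bigl(B(x)-A(x)\bigr)e_x[B_x].$$
Each sum is a difference between the pass probabilities of $A$ and $B$ for one test of length at most $t+l$. ∎

**Queries.** The learner knows $I$, $O$, a bound $n\ge|Q|$, a horizon $h\ge1$, an accuracy $\varepsilon$ and a failure probability $\delta$. We take $1/\varepsilon$ to be an integer. There are three operations.

- **reset** puts the SUL in $q_0$ and returns $L(q_0)$.
- **step**$(a)$ performs one transition and returns the output.
- **eq**$(B,h,\varepsilon)$ returns *yes* or a *counterexample*. The answer *yes* is allowed only if $d_h(M,B)\le\varepsilon$. A counterexample is any test $T$ of length $h$ with $|T[M]-T[B]|>\varepsilon/2$.

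The learner may also ask **eq** with a longer horizon or a smaller tolerance. It can start independent executions of a counterexample, at unit cost per move. It cannot rewind the test or the SUL. As in [2], the teacher may be adversarial, and its computation is not charged to the learner.

Some teacher is needed, since a combination lock defeats polynomially many experiments. A teacher who may return any sequence with differing output distributions, as in the exact setting of [1], does not help a sampling learner. A single irrational probability in the first step would refute every rational hypothesis without revealing anything else.

## 3 Learning MDPs by Testing

**Theorem 1.** *There is a learner with the following property. For every labelled MDP with at most $n$ states and every teacher, with probability at least $1-\delta$ it outputs a simulator $B$ with $d_h(M,B)\le\varepsilon$ after fewer than $10n$ equivalence queries. It runs in time polynomial in $n,h,|I|,|O|,1/\varepsilon$ and $\log(1/\delta)$. Each execution of the SUL has at most $2h+1$ steps.*

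We use the following parameters:
$$r=5n+1,\qquad R=|\Sigma_\lambda|\,r,\qquad J=R+r,$$
$$\beta=\frac{\varepsilon}{14h},\qquad \gamma=\frac{\beta}{2|O|hJ},\qquad K=\frac{8nR^2}{\gamma^2},\qquad \eta=\frac1{RK^2}.$$

### 3.1 Learner Implementation

**Observation Table.** Rows and columns are randomised procedures. Each performs at most $h$ steps on the SUL and returns a number in $[-1,1]$.

- A *preparation* begins with a reset. Its row vector $u\in\mathbb R^Q$ has entries $u(q)=\mathbb E[\text{value}\cdot 1_{\{\text{the SUL ends in }q\}}]$.
- A *probe* begins wherever the SUL currently is. Its column vector $v\in\mathbb R^Q$ gives the expected value from each starting state.

We have $\|u\|_1\le1$ and $\|v\|\le1$. The learner does not know these vectors, but it can estimate $uP_\sigma v$ for $\sigma=(a,o)$. It runs the preparation, sends $a$, and runs the probe. It then multiplies the two values and the indicator that the middle output was $o$. For $\sigma=\lambda$ it omits the middle step.

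The table holds up to $r$ preparations and $r$ probes. The first of each performs no step and returns $1$, so their vectors are $\mu$ and $\mathbf 1$. Collect the vectors in $U\in\mathbb R^{r\times Q}$ and $V\in\mathbb R^{Q\times r}$, with zeros in unused places. For each $\sigma\in\Sigma_\lambda$, the table stores a rational estimate $\widehat X_\sigma$ of
$$X_\sigma=UP_\sigma V.$$
It is *accurate* if every entry has error at most $\eta$. We write $\iota$ for the first unit column vector of $\mathbb R^r$.

**Definition 1 (Relations).** A *row relation* is a family $w=(w_\sigma)_{\sigma\in\Sigma_\lambda}$ of row vectors in $\mathbb R^r$ with
$$\|w_\sigma\|\le K\ \text{ for all }\sigma,\qquad \Bigl\|\sum_\sigma w_\sigma\widehat X_\sigma\Bigr\|\le 1/K.$$
Its *residual* is $\mathrm{res}(w)=\sum_\sigma w_\sigma UP_\sigma$. A *column relation* $\tilde w$ is a family of column vectors with $\|\tilde w_\sigma\|\le K$ and $\|\sum_\sigma\widehat X_\sigma\tilde w_\sigma\|\le1/K$. Its residual is $\mathrm{res}(\tilde w)=\sum_\sigma P_\sigma V\tilde w_\sigma$.

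A relation is a linear dependency that appears to hold in the table. The learner makes progress by finding an experiment on which such a dependency fails. The next lemma shows that polynomially many relations need to be examined.

**Lemma 2.** *One can compute in polynomial time row relations $w^1,\dots,w^J$ and linear forms $\varphi_1,\dots,\varphi_J$ such that every row relation $w$ satisfies*
$$w=\sum_j\varphi_j(w)\,w^j\quad\text{and}\quad|\varphi_j(w)|\le1\text{ for all }j.$$
*The same holds for column relations, with $\tilde w^j$ and $\tilde\varphi_j$.*

*Proof.* View $w$ as a vector in $\mathbb R^R$, and stack the $\widehat X_\sigma$ into an $R\times r$ matrix $Y$. The $R\times J$ matrix $A=[\,K^{-1}\mathrm{Id}\ \ KY\,]$ has full row rank, and $w$ is a relation exactly when $\|wA\|\le1$. Let $\varphi_j(w)=(wA)_j$, and let $w^j$ be row $j$ of $A^\top(AA^\top)^{-1}$. The decomposition follows. Moreover, $w^jA$ is a row of an orthogonal projection matrix, so $\|w^jA\|\le1$. For column relations, transpose. ∎

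**Hypothesis Construction.** We define $B$ by recursion on trace length. For $x=\sigma_1\cdots\sigma_t$ with $t\le h$, the numbers $p_k=B(o_k\mid x_{<k},a_k)$ are already defined. Put $c_0=\iota^\top$, and consider the following linear program in row vectors $c_1,\dots,c_t\in\mathbb R^r$:
$$\|c_k\|\le K,\qquad \bigl\|c_{k-1}\widehat X_{\sigma_k}-p_kc_k\widehat X_\lambda\bigr\|\le1/K\qquad(1\le k\le t).\tag{1}$$
Informally, $c_kU$ stands for $\mu P_{x_{\le k}}/B(x_{\le k})$. Call $x$ *feasible* if (1) has a solution. The empty trace is feasible, and so is every prefix of a feasible trace.

For feasible $x$, take the solution found by a fixed deterministic polynomial-time solver, and set
$$\ell(x\sigma)=c_t\widehat X_\sigma\iota.$$
Let $B(\cdot\mid x,a)$ be proportional to $\ell(xao)^+$. If these numbers all vanish, or if $x$ is infeasible, use the uniform distribution. Finally, round the distribution to multiples of $\beta/|O|$, changing it by at most $\beta$ in the $1$-norm.

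This defines a simulator that depends only on the numbers in the table. Program (1) is solved afresh for each trace, so a new output may revise all earlier $c_k$.

We also need the unnormalised estimate
$$N(\lambda)=1,\qquad N(x\sigma)=B(x)\,\ell(x\sigma)\quad\text{for feasible }x.$$
Let $D_t$ be the set of traces of length $t$ on which $N$ is defined. It contains all feasible traces of that length.

**Relations Along a Trace.** Let $y=x\sigma_t\in D_t$, and let $c_0,\dots,c_{t-1}$ be the chosen solution for $x$. For $1\le k<t$, let $F_k(y)$ have component $c_{k-1}$ at $\sigma_k$, component $-p_kc_k$ at $\lambda$, and zeros elsewhere. By (1), $F_k(y)$ is a row relation.

Infeasible traces give column relations. In what follows, terms containing $\psi_{h+1}$ are omitted.

**Lemma 3.** *If $x$ is infeasible and $|x|=h$, one can compute in polynomial time column vectors $\psi_1,\dots,\psi_h$ such that $\iota^\top\widehat X_{\sigma_1}\psi_1=1$ and*
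$$\|\psi_k\|\le K,\qquad\bigl\|p_k\widehat X_\lambda\psi_k-\widehat X_{\sigma_{k+1}}\psi_{k+1}\bigr\|\le1/K\qquad(1\le k\le h).$$

*Proof.* The tuples $(c_{k-1}\widehat X_{\sigma_k}-p_kc_k\widehat X_\lambda-g_k)_{k\le h}$ with $\|c_k\|\le K$ and $\|g_k\|\le1/K$ for $k\ge1$ form a compact convex set that misses $0$. Hence some linear functional $(\psi_k)_k$ has a positive minimum on this set. That minimum is
$$\iota^\top\widehat X_{\sigma_1}\psi_1-K\sum_k\bigl\|p_k\widehat X_\lambda\psi_k-\widehat X_{\sigma_{k+1}}\psi_{k+1}\bigr\|_1-\frac1K\sum_k\|\psi_k\|_1.$$
Scaling the first term to $1$ gives the required bounds. They form a linear program, so a solution can be computed. ∎

For feasible $x$ of length $h$, put $\psi_k=0$ for all $k$. In both cases let $G_k(x)$ have component $p_k\psi_k$ at $\lambda$, component $-\psi_{k+1}$ at $\sigma_{k+1}$, and zeros elsewhere. This is a column relation.

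**Updating the Observation Table.** A counterexample $T$ gives a list of candidate rows and columns, each with a *score*.

*Candidate preparations.* For $1\le k\le h$ and $j\le J$, reset the SUL and start $T$. Answer the first $k$ inputs using the SUL. Leave the SUL where it is, and answer the remaining inputs using $B$, continuing the same trace. If the complete trace is $x$, return $\tilde\varphi_j(G_k(x))$. The vector of this preparation is
$$u_{k,j}=\sum_{|x|=h}\pi(x)\,p_{k+1}\cdots p_h\;\tilde\varphi_j(G_k(x))\;\mu P_{x_{\le k}}.\tag{2}$$
Its score is $|u_{k,j}\,\mathrm{res}(\tilde w^j)|$.

*Candidate probes.* For feasible $x$, let $\mathrm{sg}(x,a)$ be the sign of $N(x)-\sum_oN(xao)$. For infeasible $x$, let it be $0$. The *statistics of level $t$* are the following functions $f(y,b)$ of a trace $y\in D_t$ and the next move $b$ of the test:

1. the indicator of $N(y)<0$;
2. $\mathrm{sg}(y,b)$, if $t<h$;
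3. $\mathrm{sg}(x,a)$, where $y=xao$, if $t\ge1$;
4. $b$ and $1-b$, if $t=h$.

Fix $1\le k<t\le h$, a statistic $f$ of level $t$, and $j\le J$. Start $T$. Answer its first $k-1$ inputs using $B$, its $k$-th input with a uniformly random output, and its next $t-k$ inputs using the SUL. Let $y$ be the resulting trace and $b$ the next move. Return $f(y,b)\varphi_j(F_k(y))$ if $y\in D_t$, and $0$ otherwise. The vector of this probe is
$$v_{t,f,k,j}=\frac1{|O|}\sum_{y\in D_t}\sum_b\pi(y,b)f(y,b)\,B(y_{<k})\,\varphi_j(F_k(y))\;P_{y_{>k}}\mathbf 1.\tag{3}$$
Its score is $|\mathrm{res}(w^j)\,v_{t,f,k,j}|$.

All returned values lie in $[-1,1]$ by Lemma 2. Each score is the absolute value of a combination of $R$ numbers of the form $uP_\sigma v$, with known coefficients bounded by $K$. Estimating these numbers within $\eta$ gives the score within $RK\eta=1/K\le\gamma/4$.

**Learning Algorithm.**

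> **Algorithm 1.** Start with the first preparation and the first probe. Repeat:
>
> 1. Estimate all table entries within $\eta$, and construct $B$.
> 2. Ask **eq**$(B,h,\varepsilon)$. On *yes*, output $B$.
> 3. Otherwise, estimate the score of every candidate within $\gamma/4$.
> 4. Add one candidate with the largest estimate to the table. Abort if there is no room.

### 3.2 Correctness & Termination

**Proof Structure.** Lemmas 4–6 show that a test whose candidates all have small scores is not a counterexample. Lemma 7 shows that few candidates with large scores can be added. In Lemmas 4–6 we assume that the table is accurate and that all scores obtained from $T$ are at most $\gamma$.

**Lemma 4.** *When $T$ runs against $B$, the trace is infeasible with probability at most $\beta$.*

*Proof.* For $|x|=h$, put $Z_k(x)=p_k\cdots p_h\,\mu P_{x_{\le k}}V\psi_k$ and $Z_{h+1}(x)=0$. Then
$$Z_k(x)-Z_{k+1}(x)=p_{k+1}\cdots p_h\;\mu P_{x_{\le k}}\,\mathrm{res}(G_k(x)).$$
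Expand $G_k(x)$ by Lemma 2, multiply by $\pi(x)$, and sum over $x$ and $k$. By (2),
$$\sum_x\pi(x)Z_1(x)=\sum_{k,j}u_{k,j}\,\mathrm{res}(\tilde w^j)\le hJ\gamma\le\beta/2.$$
On the other hand, $Z_1(x)=B(x)\,\iota^\top X_{\sigma_1}\psi_1$. This is $0$ for feasible $x$. For infeasible $x$ it is at least $B(x)(1-rK\eta)\ge B(x)/2$, by Lemma 3. ∎

**Lemma 5.** *Every statistic $f$ of level $t\le h$ satisfies*
$$\Bigl|\sum_{y\in D_t}\sum_b\pi(y,b)f(y,b)\bigl(M(y)-N(y)\bigr)\Bigr|\le\beta.$$

*Proof.* The case $t=0$ is trivial. Let $y=x\sigma_t\in D_t$, with chosen solution $c_0,\dots,c_{t-1}$ for $x$. Put
$$Z_k(y)=B(y_{\le k})\,c_kUP_{y_{>k}}\mathbf 1\qquad(0\le k<t).$$
Then $Z_0(y)=M(y)$. Also $Z_{t-1}(y)=B(x)c_{t-1}X_{\sigma_t}\iota$, which is within $B(x)rK\eta$ of $N(y)$. For $1\le k<t$,
$$Z_{k-1}(y)-Z_k(y)=B(y_{<k})\,\mathrm{res}(F_k(y))\,P_{y_{>k}}\mathbf 1.$$
Expanding $F_k(y)$ by Lemma 2 and using (3) gives
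$$\sum_{y,b}\pi(y,b)f(y,b)\bigl(Z_0(y)-Z_{t-1}(y)\bigr)=|O|\sum_{k,j}\mathrm{res}(w^j)\,v_{t,f,k,j}.$$
The right side has absolute value at most $|O|hJ\gamma=\beta/2$. Since $\sum_y\pi(y)B(y_{<t})\le|O|$, replacing $Z_{t-1}$ by $N$ adds at most $|O|rK\eta\le1/K\le\beta/2$. ∎

**Lemma 6.** $|T[M]-T[B]|\le\varepsilon/2$.

*Proof.* We apply Lemma 5 to each kind of statistic. Since $M\ge0$, the first kind gives
$$\sum_{y\in D_t}\pi(y)N(y)^-\le\beta.\tag{4}$$
Next use the second kind at level $t<h$ and the third at level $t+1$. Since $M(x)=\sum_oM(xao)$, subtracting the two sums gives
$$\sum_{\substack{|x|=t\\ x\text{ feasible}}}\sum_a\pi(x,a)\Bigl|N(x)-\sum_oN(xao)\Bigr|\le2\beta.\tag{5}$$

Fix a feasible $x$ and an input $a$, and let $z=\sum_oN(xao)^+$. If $\bar p$ is the distribution $B(\cdot\mid x,a)$ before rounding, then $N(xao)^+=z\,\bar p(o)$. Hence $\sum_o|B(x)\bar p(o)-N(xao)^+|=|B(x)-z|$. As $z=\sum_oN(xao)+\sum_oN(xao)^-$, we get
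$$\begin{aligned}\sum_o|B(xao)-N(xao)|\le{}&\beta B(x)+|B(x)-N(x)|\\&+\Bigl|N(x)-\sum_oN(xao)\Bigr|+2\sum_oN(xao)^-.\end{aligned}$$
Let $\Delta_t=\sum_{y\in D_t}\pi(y)|B(y)-N(y)|$. Multiply the inequality by $\pi(x,a)$ and sum. By (4) and (5), $\Delta_{t+1}\le\Delta_t+5\beta$. Since $\Delta_0=0$, we have $\Delta_h\le5h\beta$.

Traces of length $h$ outside $D_h$ are infeasible. Lemma 4 and the statistic $b$ therefore give
$$T[B]\le\beta+\Delta_h+\sum_{y\in D_h}\pi(y,1)N(y)\le T[M]+(5h+2)\beta\le T[M]+\varepsilon/2.$$
The statistic $1-b$ gives the same bound for the rejection probabilities. ∎

**Lemma 7.** *Suppose that in every round the table is accurate and the chosen candidate has score at least $\gamma/2$. Then fewer than $5n$ probes and fewer than $5n$ preparations are added.*

*Proof.* Let $\Gamma=\mathrm{Id}+K^4VV^\top$. Suppose that a probe $v$ is added, with $|zv|\ge\gamma/2$ for $z=\mathrm{res}(w^j)$. The entries of each $UP_\sigma$ lie in $[-1,1]$, so $\|z\|\le RK$. Accuracy gives $\|zV\|\le1/K+RK\eta=2/K$. Thus
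$$z\Gamma z^\top\le nR^2K^2+4rK^2\le2nR^2K^2.$$
By Cauchy–Schwarz, $(zv)^2\le(z\Gamma z^\top)(v^\top\Gamma^{-1}v)$. Adding $v$ therefore multiplies $\det\Gamma$ by
$$1+K^4v^\top\Gamma^{-1}v\ge\frac{K^2\gamma^2}{8nR^2}=K.$$
Initially $\det\Gamma\ge1$. With at most $r$ probes, each diagonal entry of $\Gamma$ is at most $1+rK^4<K^5$. Hadamard's inequality gives $\det\Gamma<K^{5n}$. The table has room for $5n$ additions, but that many would contradict this bound.

For preparations, transpose the argument. Use $\mathrm{Id}+K^4U^\top U$ and the fact that the entries of each $P_\sigma V$ lie in $[-1,1]$. ∎

**Putting Everything Together.** Suppose that all estimates meet their error bounds. By Lemma 6, every counterexample has a candidate with score above $\gamma$. The chosen candidate then has score above $\gamma/2$. By Lemma 7, the algorithm does not abort and receives at most $10n-2$ counterexamples. So it receives *yes* within $10n-1$ queries.

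Each round estimates polynomially many means of $[-1,1]$-valued variables from fresh samples. By Hoeffding's inequality and a union bound, polynomially many samples make all errors at most $\eta/2$ with probability $1-\delta$. We round the estimates to multiples of $\eta/2$, which keeps bit lengths polynomial. Each stored procedure uses one test and the numbers of one earlier table. It never calls another stored procedure, so its cost is bounded by a fixed polynomial. This proves Theorem 1. ∎

### 3.3 Teacher Implementation

The bound on the number of counterexamples does not depend on when the teacher says *yes*. As in [2], random tests can therefore replace the teacher.

**Corollary 1.** *Suppose that tests of length $h$ can be drawn, as black boxes, from an arbitrary distribution. In polynomial time and without equivalence queries, one can find with probability $1-\delta$ a simulator $B$ with*
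$$\Pr_T\bigl(|T[M]-T[B]|>\varepsilon\bigr)\le\varepsilon.$$

*Proof.* Run Algorithm 1 with failure probability $\delta/3$. For each query, draw $\lceil\varepsilon^{-1}\ln(30n/\delta)\rceil$ tests. Estimate each $|T[M]-T[B]|$ within $\varepsilon/4$, with total failure probability $\delta/3$. Return a test whose estimate exceeds $3\varepsilon/4$, or stop if there is none. Returned tests are counterexamples. In each of the fewer than $10n$ rounds, a hypothesis violating the claim meets no test of error above $\varepsilon$ with probability at most $\delta/(30n)$. ∎

## 4 Learning Deterministic MDPs

**Theorem 2.** *Suppose that the SUL is deterministic. There is a learner that, with probability at least $1-\delta$, outputs a deterministic MDP $\mathcal H$ with at most $|Q|$ states whose semantics satisfies $d_h(M,H)\le\varepsilon$. It runs in time polynomial in $n,h,|I|,|O|,1/\varepsilon$ and $1/\delta$. Its equivalence queries have horizon $O(h\log(2/\varepsilon))$ and inverse-polynomial tolerance.*

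We first analyse an idealised learner that is told a summary of each state it visits. Theorem 1 will supply these summaries. Put
$$\nu=1-\frac1{2h},\qquad m=\lceil2h\ln(100/\varepsilon)\rceil,\qquad\theta=\frac{\varepsilon}{400\,mn|\Sigma|}.$$
Then $\nu^h\ge1/2$ and $\nu^m\le\varepsilon/100$.

**Signatures.** Let $\sigma=(a,o)$. We write $p_q(\sigma)$ for the probability of output $o$ on input $a$ in state $q$. When it is positive, $q\sigma$ denotes the successor. For a test $e$, let $e[q]$ be its pass probability from $q$. The test $\sigma e$ sends $a$, rejects unless it sees $o$, and then runs $e$. Define
$$\mathrm{gap}_e(q,\sigma,q')=\bigl|(\sigma e)[q]-p_q(\sigma)\,e[q']\bigr|.$$
By determinism, $\mathrm{gap}_e(q,\sigma,q\sigma)=0$.

The learner keeps a set $E$ of tests of length $h$. Initially it contains only the test $\top$ that always accepts. Each round uses a grid of width $\theta$, shifted by a uniformly random multiple of $\theta/W$ in $[0,\theta)$. The integer $W$ is fixed at the end.

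The *signature* $\alpha$ of $q$ consists of $L(q)$ and the numbers $\alpha(e)$ and $\alpha(\sigma e)$ for $e\in E$ and $\sigma\in\Sigma$. These are $e[q]$ and $(\sigma e)[q]$ rounded down to the grid. The idealised learner is told the signature of the current state after every reset and step. It can also estimate gaps between states it has visited within $\theta$.

From $\alpha$ alone, compute for each input an output distribution $\hat p_\alpha$ with $|\hat p_\alpha(\sigma)-\alpha(\sigma\top)|\le\theta$. One exists, because the true distribution qualifies. Then $|\hat p_\alpha(\sigma)-p_q(\sigma)|\le2\theta$ for every $q$ with signature $\alpha$.

Say that $\alpha'$ *matches* $(\alpha,\sigma)$ if its label is the output of $\sigma$ and
$$|\alpha(\sigma e)-\hat p_\alpha(\sigma)\alpha'(e)|\le4\theta\quad\text{for all }e\in E.$$
If $q,q'$ have signatures $\alpha,\alpha'$, the left side is within $4\theta$ of $\mathrm{gap}_e(q,\sigma,q')$. This has two consequences.

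- **(M1)** The signature of $q\sigma$ matches $(\alpha,\sigma)$.
- **(M2)** If $\alpha'$ matches $(\alpha,\sigma)$, then $\mathrm{gap}_e(q,\sigma,q')\le8\theta$ for all $e\in E$.

**Exploration.** In each round the learner collects a set $S$ of signatures, starting from the signature $\alpha_0$ of $q_0$. Let $q_\alpha$ be the state in which $\alpha$ was first seen, so that $q_{\alpha_0}=q_0$. For $\Psi\in[0,1]^S$ define
$$(\mathcal F\Psi)(\alpha)=\nu\max_a\sum_o\hat p_\alpha(a,o)\min\{\Psi(\alpha'):\alpha'\in S\text{ matches }(\alpha,(a,o))\},$$
where $\min\emptyset=1$. This map is a $\nu$-contraction. Iterating it gives in polynomial time a $\Psi$ with $\|\Psi-\mathcal F\Psi\|\le\theta$.

While $\Psi(\alpha_0)>\varepsilon/32$, the learner resets the SUL and runs it for up to $m$ steps. It always sends a maximising input for the current signature. When it sees a signature outside $S$, it ends the run, adds the signature and recomputes $\Psi$.

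**Hypothesis Construction.** Once exploration ends, define $\mathcal H^\bot$ with initial state $\alpha_0$ on the states $S$ and an absorbing *chaos* state. In state $\alpha$, on input $a$, it draws $\sigma=(a,o)$ from $\hat p_\alpha$. It moves to a matching signature $\mathrm{succ}(\alpha,\sigma)\in S$ of least $\Psi$, or to chaos if there is none.

The hypothesis $\mathcal H$ redirects each transition into chaos to another successor of the same state and input, or to the state itself if there is no other. It is deterministic and has at most $|Q|$ states. It behaves like $\mathcal H^\bot$ until the latter enters chaos.

**Lemma 8.** *Each exploration run finds a new signature with probability at least $\varepsilon/100$. When exploration ends, every test of length $h$ drives $\mathcal H^\bot$ into chaos with probability at most $\chi=\varepsilon/16+2h\theta$.*

*Proof.* Set $\Psi=1$ on signatures outside $S$ and on chaos. During exploration, (M1) shows that the minimum in $\mathcal F$ is at most the value of $\Psi$ at the true next signature. The distributions $\hat p_\alpha$ and $p_q$ differ by at most $|O|\theta$ in total variation. So, while the current signature $\alpha$ is in $S$,
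$$\Psi(\alpha)\le\nu\,\mathbb E[\Psi(\text{next signature})]+(|O|+1)\theta.$$
Iterating until the run ends gives
$$\varepsilon/32<\Pr(\text{new signature})+\nu^m+2m|O|\theta.$$
The last two terms sum to at most $\varepsilon/100+\varepsilon/200$. This proves the first claim.

In $\mathcal H^\bot$, every state $\alpha$ and every input satisfy $\Psi(\alpha)\ge\nu\,\mathbb E[\Psi(\text{next state})]-\theta$. Hence $\nu^h\Pr(\text{chaos})\le\varepsilon/32+h\theta$. ∎

**Processing Counterexamples.** The learner asks **eq**$(H,h,\varepsilon)$ and outputs $\mathcal H$ on *yes*. Otherwise it receives a test $T$.

For $1\le k\le h$, $\alpha\in S$ and $\sigma=(a,o)$, define a test $e=e_{k,\alpha,\sigma}$. It internally runs $T$ against $\mathcal H^\bot$ for $k-1$ steps. It rejects unless $\mathcal H^\bot$ is then in $\alpha$ and the next input is $a$. Otherwise it answers $o$, connects $T$ to the system being tested, and returns the verdict of $T$.

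Among the triples for which $\mathrm{succ}(\alpha,\sigma)$ exists, the learner picks one with the largest estimate of
$$\mathrm{gap}_e(q_\alpha,\sigma,q_{\mathrm{succ}(\alpha,\sigma)}).\tag{6}$$
It adds this test $e$ to $E$ and starts a new round.

**Lemma 9.** *The idealised learner receives at most $n^2|\Sigma|$ counterexamples.*

*Proof.* Answer the first $k$ inputs of $T$ using $\mathcal H^\bot$. If it is then in a state $\alpha\in S$, answer the rest using $\mathcal M$ started in $q_\alpha$. Let $Z_k$ be the probability of avoiding chaos and passing. Then $Z_0=T[M]$ and $|Z_h-T[H]|\le\chi$. With $e=e_{k,\alpha,\sigma}$ in each term,
$$Z_{k-1}=\sum_{\alpha,\sigma}(\sigma e)[q_\alpha],\qquad Z_k=\sum_{\alpha,\sigma:\ \mathrm{succ}\text{ exists}}\hat p_\alpha(\sigma)\,e[q_{\mathrm{succ}(\alpha,\sigma)}].$$

Let $\omega$ be the probability that $\mathcal H^\bot$ receives $a$ as its $k$-th input while in $\alpha$. These probabilities sum to at most $1$ over $(\alpha,a)$, and $e[q]\le\omega$ for all $q$. If the successor exists, the corresponding terms differ by at most the gap (6) plus $2\theta\omega$. Otherwise the term of $Z_{k-1}$ is at most $(\hat p_\alpha(\sigma)+2\theta)\omega$. Over all such terms and all $k$, the products $\hat p_\alpha(\sigma)\omega$ sum to the probability of chaos. Therefore
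$$\varepsilon/2<\sum\text{gaps}+2h|O|\theta+2\chi\le\sum\text{gaps}+\varepsilon/4.$$

There are at most $hn|\Sigma|$ gaps, so one exceeds $100\theta$, and the chosen one exceeds $98\theta$. By (M2), the same triple $(q_\alpha,\sigma,q_{\mathrm{succ}(\alpha,\sigma)})$ had gap at most $8\theta$ for every earlier test in $E$. Since $E$ only grows, each triple in $Q\times\Sigma\times Q$ is chosen at most once. ∎

**Putting Everything Together.** By Lemmas 8 and 9, the idealised learner succeeds within $C$ exploration runs with probability at least $1-\delta/4$. Here $C$ is a polynomial that does not depend on $W$. We abort when the bound on runs or rounds is exceeded.

In each round, the signatures of all states involve at most $n|E||\Sigma_\lambda|$ true probabilities. Each lies within $\theta/(3W)$ of the grid for at most one of the $W$ shifts. So for some polynomial $W$, with probability at least $1-\delta/4$, none is that close in any round. Choose an inverse-polynomial $\xi$, with $1/\xi$ an integer, such that
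$$\xi\le\min\Bigl(\frac\theta{7W},\frac\delta{8mC}\Bigr).$$

The real learner first applies Theorem 1 to obtain $B$ with $d_{m+h+1}(M,B)\le\xi^2$. Call a trace $x$ *reliable* if $d_{h+1}(M_x,B_x)\le\xi$. The empty trace is reliable. Given the past, each exploration run follows some scheduler. By Lemma 1 and Markov's inequality, it has an unreliable prefix with probability at most $2m\xi$. Thus all traces seen are reliable with probability at least $1-\delta/4$.

Let $x$ be reliable and lead to $q$. By running tests on $B_x$, the learner estimates any $e[q]$ or $(\sigma e)[q]$ within $2\xi<\theta/(3W)$. Rounding gives the exact signature of $q$. Keeping one trace for each $q_\alpha$ also gives the gaps within $6\xi\le\theta$.

We allow total failure probability $\delta/4$ for these estimates and for Theorem 1. Outside the failure events, the real learner acts as the idealised one. Each test in $E$ uses one counterexample and one explicit MDP, so the running time is polynomial. This proves Theorem 2. ∎

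## 5 Limits of Deterministic Hypotheses

The learner of Theorem 2 proposes simulators before it proposes deterministic MDPs. We show that such a detour is necessary.

**Assumption (LPN [22]).** Let $s\in\{0,1\}^\kappa$ be uniform. The *parity oracle* returns a fresh uniform $g\in\{0,1\}^\kappa$ together with $\langle s,g\rangle\bmod2$, flipped with probability $1/4$. The *uniform oracle* returns a uniform $g$ and an independent uniform bit. We assume that no randomised polynomial-time algorithm distinguishes the two with advantage $1/2$ for all large $\kappa$.

**Theorem 3.** *Under LPN, no learner whose queried and final hypotheses are all explicit deterministic MDPs can learn deterministic MDPs within $d_h$-distance $\varepsilon$, with probability $9/10$, in time polynomial in $n,h,1/\varepsilon$. This holds for one input and two outputs. The hypotheses may have any polynomial size, and queries may use any horizon at least $h$ and any tolerance at most $\varepsilon$.*

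**Proof Structure.** We build a small deterministic MDP whose runs look like those of a system that is far from every small deterministic MDP. The teacher can then refute all hypotheses without knowing the SUL.

**Construction.** Let $k=\lceil\log_2\kappa\rceil$ and $\rho=3^{-k}$. A run outputs, bit by bit:

- uniform vectors $g_1,\dots,g_k\in\{0,1\}^\kappa$;
- a uniform string $y$ of $2^k$ bits, indexed by $\{0,1\}^k$;
- a uniform index $j\in\{0,1\}^k$;
- a final bit $b$.

Let $h$ be the total length, and put $i=(\langle s,g_l\rangle\bmod2)_{l\le k}$. In $\mathcal M_s$, the bit $b$ equals $y_j$ with probability $\frac12(1+(2/3)^k)$ if $j=i$, and is uniform otherwise. This is a deterministic MDP with at most $n=2^{k+3}(h+1)$ states. It stores the position, the partial parities, $y_i$, whether $j$ agrees with $i$ so far, and the last output. After step $h$ it loops.

In the reference system $M_*$, the bit $b$ equals $y_j$ with probability $\frac12(1+\rho)$ for every $j$.

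**Lemma 10.** *One polynomial-time procedure generates runs of $M_s$ from the parity oracle and runs of $M_*$ from the uniform oracle.*

*Proof.* Draw $k$ samples $(g_l,t_l)$, and uniform $y$ and $j$. Let $z$ be the number of positions with $t_l\ne j_l$. Set $b=y_j$ with probability $\frac12(1+(-1/3)^z)$, and $b=1-y_j$ otherwise.

Given the $g_l$, $y$ and $j$, the expectation of $(-1/3)^z$ is a product over positions. For the parity oracle, a factor is $\frac34-\frac1{12}=\frac23$ if $i_l=j_l$, and $-\frac14+\frac14=0$ otherwise. For the uniform oracle, every factor is $\frac13$. ∎

**Lemma 11.** *Every deterministic MDP $\mathcal H$ with at most $\frac12\exp(2^k/8)-1$ states satisfies $d_h(M_*,H)\ge\rho/32$.*

*Proof.* Let $H$ be uniform after traces that $\mathcal H$ cannot produce. After a trace $x$ with outputs $(g,y,j)$, call the more likely next bit of $H$ its *guess*, breaking ties towards $0$. If the guess differs from $y_j$, then $d_1((M_*)_x,H_x)\ge\rho/2$.

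By determinism, the string of guesses for all $j$ is fixed by the state reached after $(g,y)$, or by the fact that there is none. So there are at most $\frac12\exp(2^k/8)$ such strings. By Hoeffding's inequality, a uniform $y$ is within Hamming distance $2^k/4$ of a fixed string with probability at most $\exp(-2^k/8)$. With probability at least $1/2$, it is farther from all of them. Under $M_*$, the guess is therefore wrong with probability at least $1/8$. Lemma 1 gives $\rho/16\le2d_h(M_*,H)$. ∎

**Putting Everything Together.** Suppose that such a learner exists. Run it up to its time bound with $\varepsilon=\rho/100$, simulating the SUL by Lemma 10. All parameters are polynomial in $\kappa$, so Lemma 11 applies to every hypothesis when $\kappa$ is large.

For each queried or final hypothesis $\mathcal H$, let $T_{\mathcal H}$ accept the traces with $M_*(x)>H(x)$. This test runs in polynomial time, and
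$$T_{\mathcal H}[M_*]-T_{\mathcal H}[H]=d_h(M_*,H)>3\varepsilon.$$
Estimate within $\varepsilon/4$ the difference between its pass probabilities on the simulated SUL and on $M_*$. If the estimate exceeds $\varepsilon$ in absolute value, answer "parity". Otherwise, if $\mathcal H$ was queried, return $T_{\mathcal H}$ as the counterexample. If the simulation ends in any other way, answer "uniform". We make all estimates correct with probability $99/100$, and assume below that they are.

With the uniform oracle, the SUL is $M_*$, so we answer "uniform".

With the parity oracle, every hypothesis that passes the check satisfies $T_{\mathcal H}[M_s]-T_{\mathcal H}[H]>\varepsilon$. So each returned counterexample is legal, and a final hypothesis that passes is incorrect. A run ending in "uniform" is thus a failing run against a legal teacher, namely one that returns $T_{\mathcal H}$ whenever this is allowed. Such runs have probability at most $1/10$.

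The distinguishing advantage exceeds $1/2$, which contradicts LPN. This proves Theorem 3. ∎

## 6 Related Work

Our MDPs, the reset and step operations, and the chaos state follow Tappler et al. [1]. Their sampling-based learner and the passive IoAlergia [3] come with guarantees in the limit. The query algorithms for probabilistic and multiplicity automata [12,13] are polynomial but require exact values. Lemma 7 is a noise-tolerant form of their argument that counterexamples increase a rank. Splitting a counterexample between the hypothesis and the system goes back to Rivest and Schapire [14].

Learning from samples alone is as hard as learning noisy parities, even for deterministic models [4]. Positive results therefore depend on state distinguishability [5,6], singular values [7] or observability [8]. Theorem 3 shows that the hardness survives counterexample tests when hypotheses are deterministic. The instances of [4] do not show this, since a test that checks the parity reveals it. Our construction combines noisy parities with the standard one-way communication bound for the index function [21].

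The closest positive results are those of Kakade, Krishnamurthy, Mahajan and Zhang [9] and of Liu and Moitra [10]. The latter learn any low-rank distribution in polynomial time. These works treat systems without inputs and sample continuations of chosen histories, which reset and step cannot do efficiently.

Golowich, Liu and Shetty [11] learn models of low logit rank from logit queries. We take two ideas from them: recomputing bounded coefficients by a linear program over the whole prefix, and bounding the growth of the table by a potential argument. What is new here is the use of dual solutions as preparations, together with the averaging in Lemmas 4 and 5. These remove the need to revisit a history, and they work for adaptive schedulers.

Boosting also builds generative models from distinguishers [15,16]. It concerns a single distribution, incorporates the distinguishers into the model, and needs more rounds as the length and precision grow. Our simulator is a numerical table, is accurate under all schedulers, and needs $O(n)$ rounds. Dann, Mansour and Mohri [17] study policy-aware simulator learning with visible states.

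Section 4 uses the explore-or-exploit principle of Kearns and Singh [19], and randomly shifted rounding as in reproducible learning [20].

## 7 Conclusion

With tests as counterexamples, Angluin's theorem holds for all finite labelled MDPs: polynomial time and linearly many equivalence queries suffice. For deterministic MDPs, this answers the PAC question of [1] in a distance that controls every bounded property under every scheduler. Under LPN, any efficient learner in this model must go outside the class of deterministic MDPs on its way to the result.

Our polynomials have high degree, and we have not implemented the algorithms. The guarantee for all schedulers relies on the teacher; without one, Corollary 1 covers the tests that can be sampled. It remains open whether a non-deterministic SUL can be learned in this model as a labelled MDP of polynomial size, rather than as a simulator.
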